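# WHICH ABELIAN GROUPS ARE CENTERS OF COMPUTABLE GROUPS?

Claude

*Autonomous unpublished manuscript*

**Annotation:** The center of a computable nilpotent group may have no computable presentation. We ask which groups can occur as centers. We prove that the centers of computable groups are exactly the $0'$-computable abelian groups, and we characterize the centers of computable nilpotent groups of class at most two. The criterion extends to every class for centers with torsion at only finitely many primes; without this restriction it fails. In particular, the center of a computable torsion-free nilpotent group always has a computable presentation, whereas every $0'$-computable abelian $p$-group occurs in class at most two. We also determine which subgroups of $\mathbb Q/\mathbb Z$ occur in each class, and deduce that every increase of the class produces new centers.

**Keywords:** Computable group, nilpotent group, center, abelian group, arithmetical hierarchy.

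## 1. Basic notions and the question

### 1.1 Groups

The terms of the upper and lower central series of $G$ are denoted by $\zeta_iG$ and $\gamma_iG$, and $\zeta G=\zeta_1G$ is the center. For nilpotent $G$, the periodic part is $\tau G$. Abelian groups are written additively. A subgroup $H$ of an abelian group $B$ is *isolated* if $B/H$ is torsion-free. In that case $H$ is the full preimage of its span in $B\otimes\mathbb Q$.

A *Steinitz number* is a formal product $\prod_p p^{m_p}$ over the primes, with $0\le m_p\le\infty$. The *exponent* $\exp X$ of a periodic group $X$ is the least common multiple of the orders of its elements, regarded as a Steinitz number. If $X$ is nilpotent, each finite divisor of $\exp X$ is the order of some element.

### 1.2 Computability

A *constructive* group is a group numbered one-to-one by a computable set, in such a way that the operations are computable. A group is *computable* if it admits such a numbering. It is *$0'$-computable* if it admits one relative to the halting problem $0'$. These two properties depend only on the isomorphism type.

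A subset of a constructive group is computably enumerable (c.e.), $\Sigma^0_2$ or $0'$-decidable if its set of numbers is. A Steinitz number is c.e. or $\Sigma^0_2$ if its set of finite divisors is. We use standard facts about computability [8] and abelian groups [9] freely.

**Definition 1.** An abelian group is *explicit* if it is given as the union of a chain of finitely generated groups, together with an algorithm that produces their finite presentations and the embeddings between them.

An explicit group is constructive. In it we can compute presentations and intersections of finitely generated subgroups, and decide membership in them.

**Definition 2.** $\mathcal Z$ is the class of groups isomorphic to centers of computable groups. $\mathcal Z_n$ is the class of groups isomorphic to centers of computable nilpotent groups of class at most $n$.

Thus $\mathcal Z_1$ consists of the computable abelian groups.

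### 1.3 Earlier work and the problem

The center of a constructive group is a $\Pi^0_1$ set. The Turing degrees of the terms of the central series were studied by Latkin [3] and by Csima and Solomon [4]. Latkin also showed that the center can be complicated as an abstract group. The following is a special case of his result.

**Theorem A** ([1, Theorem 4]; for $n=2$, [2]). *For every $n\ge2$ there is a computable nilpotent group of class $n$ whose center is not a computable group.*

In his examples, the primes $p$ for which the center has an element of order $p^2$ do not form a c.e. set.

The phenomenon requires infinitely many generators, because the center of a finitely generated constructive group is decidable. In the finitely generated setting, the closest realization theorem is due to Ould Houcine [5]: every finitely generated recursively presented group embeds in a finitely presented group with the same center.

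Theorem A shows that $\mathcal Z_1\ne\mathcal Z_2$. It leads to a question that, as far as we know, has not been considered.

**Problem.** Which groups belong to $\mathcal Z$? Do nilpotency and the nilpotency class of the ambient group restrict the answer?

### 1.4 The results

**Theorem 1.** *For an abelian group $A$ the following are equivalent:*

1. *$A\in\mathcal Z$;*
2. *$A$ is isomorphic to the center of a computable metabelian group;*
3. *$A$ is $0'$-computable.*

In a nilpotent group, the torsion of the center limits how far the center can be from a computable group. The next definition makes this precise.

**Definition 3.** Let $n\ge2$. An *$n$-frame* for an abelian group $A$ is a constructive abelian group $B$ with subgroups $C\le A'\le B$ such that:

- $A'$ is $0'$-decidable and isomorphic to $A$;
- $C$ is periodic and c.e.;
- $B/A'$ is periodic, and $\exp(B/A')$ divides $(\exp C)^{n-1}$.

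**Theorem 2.** *Let $n\ge2$. If $A$ has an $n$-frame, then $A\in\mathcal Z_n$. The converse holds if $n=2$. It also holds for every $n$ if $\tau A$ has only finitely many nonzero primary components.*

For three classical families the answer is simpler.

**Theorem 3.** *Let $n\ge2$.*

1. *A torsion-free abelian group belongs to $\mathcal Z_n$ if and only if it is computable.*
2. *An abelian $p$-group belongs to $\mathcal Z_n$ if and only if it is $0'$-computable.*
3. *A subgroup of $\mathbb Q/\mathbb Z$ of exponent $\mathfrak a$ belongs to $\mathcal Z_n$ if and only if $\mathfrak a$ is $\Sigma^0_2$ and $\mathfrak g\mid\mathfrak a\mid\mathfrak g^n$ for some c.e. Steinitz number $\mathfrak g$.*

By part 1, torsion cannot be removed from Theorem A. Part 3 gives the following.

**Corollary.** *The inclusions $\mathcal Z_1\subset\mathcal Z_2\subset\mathcal Z_3\subset\cdots$ are all strict, and $\bigcup_n\mathcal Z_n\ne\mathcal Z$.*

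For $n\ge3$ we do not describe the whole of $\mathcal Z_n$. The last theorem shows that frames cannot do so.

**Theorem 4.** *There is a periodic group in $\mathcal Z_3$ that has no $n$-frame for any $n$.*

Section 2 collects standard facts. Sections 3 and 4 contain the two main constructions. Theorems 1–3 and the Corollary are proved in Section 5, and Theorem 4 in Section 6.

## 2. Auxiliary facts

**Lemma 1.** *Let $V$ be abelian and $K\le\operatorname{Aut}V$. The center of $V\rtimes K$ is the subgroup of $K$-fixed elements of $V$. If $K$ acts trivially on the factors of an invariant series $V=V_1\ge\dots\ge V_{n+1}=0$, then $V\rtimes K$ is nilpotent of class at most $n$.*

*Proof.* A central element acts trivially on $V$, so it lies in $V$. This gives the first claim. The second is Kaloujnine's argument. The three subgroup lemma yields $[V_j,\gamma_iK]\le V_{i+j}$. Hence $\gamma_nK=1$, and $\gamma_i(V\rtimes K)\le V_i\,\gamma_iK$ by induction on $i$. $\square$

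**Lemma 2.** *Let $G$ be nilpotent of class at most $n$, and let $p$ be a prime.*

*(i) If the $p$-elements of $\zeta G$ have orders dividing $p^f$, then those of $G/\zeta G$ have orders dividing $p^{(n-1)f}$, and those of $G$ have orders dividing $p^{nf}$.*

*(ii) If $G$ is constructive and has $p$-elements of unbounded orders, then $\zeta G$ contains a c.e. subgroup of exponent $p^\infty$.*

*Proof.* (i) It suffices to show, by induction on $j$, that the $p$-elements of $\zeta_{j+1}G/\zeta_jG$ have orders dividing $p^f$. Let $j\ge1$ and let $x$ represent such an element. For all $y\in G$ and all $m$,
$$[x^m,y]\equiv[x,y]^m \pmod{\zeta_{j-1}G}.$$
So $[x,y]$ is a $p$-element of $\zeta_jG/\zeta_{j-1}G$. By induction $[x^{p^f},y]\in\zeta_{j-1}G$ for all $y$, that is, $x^{p^f}\in\zeta_jG$.

(ii) Let $T_1$ be the subgroup of $p$-elements of $G$, and put $T_{i+1}=[T_i,G]$. These subgroups are c.e., and $T_{n+1}=1$. Take the greatest $i$ for which $T_i$ is unbounded, and let $\exp T_{i+1}=p^c$.

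Suppose $[z,G]\le T_j$ with $j>i$. Then $[z^{p^c},y]\equiv[z,y]^{p^c}=1$ modulo $T_{j+1}$, so $[z^{p^c},G]\le T_{j+1}$. It follows that $x^{p^{cn}}$ is central for every $x\in T_i$. These powers generate the required subgroup. $\square$

The next lemma is the usual approximation with true stages.

**Lemma 3.** *For every nonempty $\Sigma^0_2$ set $S$ there is a computable sequence of finite sets $F_s$ such that each element of $S$ lies in almost all $F_s$, and $F_s\subseteq S$ for infinitely many $s$.*

*Proof.* Write $S$ as the range of $f(j)=\lim_s f(j,s)$, with $f(j,s)$ computable. Let $k(s)$ be the least $j<s$ with $f(j,s)\neq f(j,s+1)$, or $s$ if there is none. Put $F_s=\{f(j,s):j<k(s)\}$.

Since $k(s)\to\infty$, the first property holds. For the same reason, there are infinitely many $s$ such that $k(s)\le k(r)$ for all $r\ge s$. At such $s$ all the values placed in $F_s$ are final. $\square$

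## 3. Isolated $\Sigma^0_2$ subgroups are computable groups

**Proposition 1.** *Let $H$ be an isolated $\Sigma^0_2$ subgroup of a constructive abelian group $B$. Then there are an explicit group $P$ and a $0'$-computable isomorphism $\varphi:P\to H$ whose restriction to $\tau P$ is computable.*

For $H=B$ this is a form of Dobritsa's theorem on computable bases [6]. The correction step below adapts his method. A related method gives Khisamiev's theorem that c.e. presented torsion-free abelian groups are computable [7].

*Proof.* The oracle $0'$ enumerates $H$ and decides linear independence in $B$. So $H$ has a $0'$-computable maximal independent sequence $(b_i)_{i<r}$, where $r\le\omega$. Choose computable approximations $b_{i,s}\in B$ with $\lim_s b_{i,s}=b_i$.

We build finitely generated groups $0=P_0\le P_1\le\cdots$ and homomorphisms $\varphi_s:P_s\to B$. The group $P_s$ has a distinguished maximal independent system $u_i$, $i<r_s=\min(r,s)$. Let $P_s^j$ be the least isolated subgroup of $P_s$ containing $u_0,\dots,u_{j-1}$. In particular, $P^0_s=\tau P_s$. We maintain two conditions:

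(I) $\varphi_s$ is injective on $\tau P_s$;

(II) for each $j<r_s$ there is an integer $k\ne0$ with $\varphi_s(u_j)-kb_{j,s}\in\varphi_s(P_s^j)$.

Fix a computable list of triples $(p,x,y)$, where $p$ is a prime, $x\in B$, and $y$ is a name for an element of some $P_t$. Every triple is to occur infinitely often. Stage $s+1$ has three steps, during which the current map is written $\varphi'$.

*Correction.* Suppose $b_{j,s+1}\ne b_{j,s}$ for some $j<r_s$, and take the least such $j$. Each factor $P_s^{i+1}/P_s^i$ is infinite cyclic, so we can find $v_i$ with $P_s^{i+1}=P_s^i\oplus\langle v_i\rangle$. Keep the map on $P_s^j$, and put $\varphi'(v_i)=b_{i,s+1}$ for $j\le i<r_s$. Since $u_i$ is a nonzero multiple of $v_i$ modulo $P_s^i$, condition (II) holds for the new approximations.

*New generator.* If $s<r$, add an infinite cyclic direct summand $\langle u_s\rangle$ and put $\varphi'(u_s)=b_{s,s+1}$.

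*New root.* Take the $s$-th triple $(p,x,y)$. Suppose that $y$ is already present and $px=\varphi'(y)$. Check whether one of the finitely many solutions $w$ of $pw=y$ satisfies $\varphi'(w)=x$. If none does, adjoin a generator $z$ with the single relation $pz=y$, and put $\varphi'(z)=x$. The old group has index $p$ in the new one.

Only the last step could violate (I). If it did, some multiple of a periodic element of the kernel would have the form $z-w$, with $w$ in the old group. Then $\varphi'(w)=x$. Moreover, $y-pw=p(z-w)$ would be a periodic element of the old kernel, so $pw=y$. This contradicts the outcome of the check.

Let $P=\bigcup_sP_s$ and $P^j=\bigcup_sP_s^j$. The group $P$ is explicit, and each of its elements lies in some $P^j$. Once the approximations to $b_0,\dots,b_{j-1}$ have settled, no value of the map on $P^j$ is changed. Hence $\varphi=\lim_s\varphi_s$ is a $0'$-computable homomorphism. On $\tau P=P^0$ no value is ever changed, so $\varphi$ is computable there.

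By (II) and induction on $j$, the elements $\varphi(u_0),\dots,\varphi(u_j)$ span the same subspace of $B\otimes\mathbb Q$ as $b_0,\dots,b_j$. Thus $\ker\varphi\le\tau P$, and $\varphi$ is injective by (I).

Suppose $px=\varphi(y)$ with $y\in P^j$. At a late occurrence of $(p,x,y)$ we find or create a preimage of $x$ in $P^j$, and its value is final. So $\varphi(P)$ is isolated in $B$. It has the same span as $H$, and therefore equals $H$. $\square$

**Remark.** Under $\varphi$, the preimage of a $0'$-decidable subgroup is $0'$-decidable, and the preimage of a periodic c.e. subgroup is c.e.

## 4. A computable group whose center is the limit of a given sequence

For subgroups $A_s$ of a group, $\liminf A_s$ denotes the subgroup of elements that lie in almost all $A_s$.

**Proposition 2.** *Let $A_0,A_1,\dots$ be a computable sequence of finitely generated subgroups of an explicit group $B$, given by generators. Let $A=\liminf A_s$.*

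*(a) $A$ is isomorphic to the center of a computable metabelian group.*

*(b) Let $n\ge2$, and let $C\le B$ be generated by a computable sequence $c_0,c_1,\dots$ of elements of finite order. Suppose that*

- *(C1) $c_t\in A_s$ whenever $t\le s$;*
- *(C2) for each $s$ there is a finite divisor $m$ of $(\exp C)^{n-1}$ such that $mA_t\le A_r$ whenever $t\le r\le s$.*

*Then the group in (a) can be chosen nilpotent of class at most $n$.*

An element may leave and re-enter the $A_s$, but an element found to be non-central stays non-central. We therefore give an element a new copy each time it returns.

Let $A_s^{(s)}=\{x^{(s)}:x\in A_s\}$ be a copy of $A_s$, and put
$$L=\Big(\bigoplus_sA_s^{(s)}\Big)\Big/\big\langle x^{(s)}-x^{(s+1)}:\ s\ge0,\ x\in A_s\cap A_{s+1}\big\rangle .$$
Let $\pi:L\to B$ send $x^{(s)}$ to $x$, and let $N_s=\sum_{t\ge s}A_t^{(t)}\le L$.

**Lemma 4.** *The group $L$ is explicit. The quotients $L/N_s$ are finitely generated, and their presentations and the quotient maps are uniformly computable. The map $\pi$ takes $\bigcap_sN_s$ isomorphically onto $A$.*

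*Proof.* Define $L_s$ in the same way as $L$, using only indices at most $s$. The map $A_s^{(s)}\to L_s$ is injective, as composition with $\pi$ shows. Hence $L_{s+1}$ is the amalgamated sum of $L_s$ and $A_{s+1}$ over their common subgroup $A_s\cap A_{s+1}$. So $L_s$ embeds in $L_{s+1}$, and $L=\bigcup_sL_s$ is explicit.

Comparing presentations gives $L/N_s=L_s/A_s^{(s)}$. This proves the second claim, and shows that $N_s\cap L_s=A_s^{(s)}$.

If $y\in\bigcap_sN_s$, it follows that for all large $s$ we have $\pi(y)\in A_s$ and $y=\pi(y)^{(s)}$. Thus $\pi$ embeds $\bigcap_sN_s$ in $A$. Conversely, let $x\in A_s$ for all $s\ge t$. Then $x^{(t)}=x^{(s)}\in N_s$ for all $s\ge t$, so $x^{(t)}\in\bigcap_sN_s$. $\square$

**Lemma 5.** *Let $L$ be a constructive abelian group. Let $\psi_i:L\to E_i$ be a computable sequence of epimorphisms onto finite groups, given by their tables, with $\ker\psi_{i+1}\le\ker\psi_i$. Put $N=\bigcap_i\ker\psi_i$.*

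*(a) $N$ is the center of a computable metabelian group.*

*(b) Let $n\ge2$. Suppose there is a computable sequence of elements $a_i\in N$ of finite orders $g_i$ with $\exp E_i\mid g_i^{\,n-1}$. Then the group in (a) can be chosen nilpotent of class at most $n$.*

*Proof.* We first define a constructive abelian group $V=L+\sum_iD_i$, with each $D_i$ finite, and automorphisms $\beta_i$ of $V$. In both cases $\beta_i$ is the identity on $L$ and on every $D_j$ with $j\ne i$.

In case (a), let $D_i=(\mathbb Z/e_i\mathbb Z)^2$, where $e_i=\exp E_i$, and let $V=L\oplus\bigoplus_iD_i$. Let $\beta_i$ act on $D_i$ by
$$\begin{pmatrix}0&-1\\1&1\end{pmatrix}.$$
Both $\beta_i$ and $\beta_i-1$ have determinant $1$ on $D_i$.

In case (b), let $D_i=\langle d_i\rangle$ be cyclic of order $g_i^{\,n-1}$, and put
$$V=\Big(L\oplus\bigoplus_iD_i\Big)\Big/\big\langle g_i^{\,n-2}d_i-a_i:\ i\ge0\big\rangle .$$
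The elements $g_i^{\,n-2}d_i$ and $a_i$ have the same order. Hence every element of $V$ is uniquely a finite sum
$$v=y+\sum_ik_id_i,\qquad y\in L,\quad 0\le k_i<g_i^{\,n-2}. \tag{1}$$
So $V$ is constructive and contains $L$ and each $D_i$. Let $\beta_i$ multiply $D_i$ by $1+g_i$, which respects the relations. For $v$ as in (1), $\beta_iv-v=g_ik_id_i$. This vanishes only if $k_i=0$.

Thus in both cases the elements fixed by all the $\beta_i$ form exactly $L$.

Put $D=\sum_iD_i$. Since $D\cap L\le N$, each $\psi_i$ extends to $V$ by $\psi_i(D)=0$. Consider the maps
$$1+\chi\psi_i,\qquad i\ge0,\quad\chi\in\operatorname{Hom}(E_i,D_i).$$
Any product $(\chi\psi_i)(\chi'\psi_j)$ is zero. So these maps generate an abelian group $X$ of automorphisms of $V$, which fixes $D$ pointwise. The $\beta_j$ commute with one another, and
$$\beta_j(1+\chi\psi_i)\beta_j^{-1}=1+(\beta_j\chi)\psi_i .$$
Let $K\le\operatorname{Aut}V$ be generated by $X$ and the $\beta_j$, and put $G=V\rtimes K$.

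*$G$ is computable.* A word in the generators of $K$ with indices at most $s$ fixes $\ker\psi_s\cap L$ and every $D_j$ with $j>s$ pointwise. So it is trivial if and only if it fixes the elements of $D_0,\dots,D_s$ and a set of representatives of $E_s$ in $L$. This is a finite test.

*$G$ is metabelian.* We have $[V,K]\le D$ and $\gamma_2K\le X$. Hence $\gamma_2G$ lies in the abelian group $DX$.

*The center is $N$.* The homomorphisms $E_i\to D_i$ separate the elements of $E_i$, because $\exp E_i\mid\exp D_i$. Hence an element of $L$ is fixed by $X$ exactly when it lies in $N$. Now apply Lemma 1.

*The class in case (b).* Put $V_1=V$, and $V_j=\sum_ig_i^{\,j-2}D_i$ for $2\le j\le n+1$. Then $V_{n+1}=0$. Each $\chi\psi_i$ maps $V$ into $V_2$ and annihilates $V_2$. Each $\beta_i-1$ maps $V_j$ into $V_{j+1}$. By Lemma 1 the class of $G$ is at most $n$. $\square$

*Proof of Proposition 2.* (a) Apply Lemma 5(a) to the finite quotients $E_s=L/(N_s+s!L)$. If $y\notin N_t$, then its image in the finitely generated group $L/N_t$ is not divisible by $s!$ for large $s$. So the intersection of the kernels is $\bigcap_sN_s\cong A$.

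(b) Take $m$ for $s$ as in (C2). For $t\le s$ and $x\in A_t$ we have $(mx)^{(t)}=(mx)^{(s)}\in N_s$. Thus $E_s=L/N_s$ is finite, of exponent dividing $(\exp C)^{n-1}$.

Search for an index $t$ and an element $c\in\langle c_0,\dots,c_t\rangle$ whose order $g$ satisfies $\exp E_s\mid g^{n-1}$. By (C1), the element $a_s=c^{(t)}$ lies in $\bigcap_rN_r$, and it has order $g$. Apply Lemma 5(b). $\square$

## 5. The description of centers

### 5.1 Proof of Theorem 1

The implication $2\Rightarrow1$ is trivial. The implication $1\Rightarrow3$ holds because the center is a $0'$-decidable subgroup.

Let $A$ be $0'$-computable. Relativize Proposition 1 to $0'$, with $H=B=A$. It presents $A$, up to isomorphism, as the union of a $0'$-computable chain of finitely presented abelian groups $P_s$. Consider the explicit group
$$U=\mathbb Q^{(\omega)}\oplus(\mathbb Q/\mathbb Z)^{(\omega)},$$
where $(\omega)$ denotes a countably infinite direct sum.

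Every embedding $P_s\to U$ extends to an embedding of $P_{s+1}$. Indeed, by divisibility it extends to a homomorphism into the finitely many coordinates already used. To this we add an embedding of $P_{s+1}/P_s$ into new coordinates. An extension can be found by search, so $A$ is isomorphic to a $\Sigma^0_2$ subgroup $S$ of $U$.

Take the sets $F_s$ of Lemma 3 for $S$. Then $\liminf\langle F_s\rangle=S$, and Proposition 2(a) proves $3\Rightarrow2$. $\square$

### 5.2 Proof of Theorem 2

*Sufficiency.* Let $C\le A\le B$ be an $n$-frame. By Proposition 1 with $H=B$ and the remark after it, we may assume that $B=\bigcup_sB_s$ is explicit. Enumerate $C$ as $c_0,c_1,\dots$, with repetitions, so that $c_s\in B_s$. Let $f(x,r)$ be a computable approximation to the characteristic function of $A$.

For each $s$, search for a number $r\ge s$, a finite divisor $m_s$ of $(\exp C)^{n-1}$, and a subgroup $A_s$ such that:

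- $m_sB_s\le A_s\le B_s$ and $c_0,\dots,c_s\in A_s$;
- for each $x\in B_s$ with number at most $s$, we have $x\in A_s$ if and only if $f(x,r)=1$.

The search is effective because $\exp C$ is c.e. It terminates because $A\cap B_s$ meets the requirements for suitable $m_s$ and large $r$.

Now $\liminf A_s=A$, and (C1) holds. If $m=\operatorname{lcm}(m_0,\dots,m_s)$ and $t\le r\le s$, then $mA_t\le m_rB_r\le A_r$. So (C2) holds as well, and $A\in\mathcal Z_n$ by Proposition 2(b).

*Necessity.* Let $A=\zeta G$, where $G$ is constructive of class at most $n$. We first find a periodic c.e. subgroup $C\le A$ with
$$\exp\tau(G/\zeta G)\ \big|\ (\exp C)^{n-1}. \tag{2}$$

If $n=2$, take $C=\tau(\gamma_2G)$. When $x^m$ is central, $[x,y]^m=1$ for all $y$. The order of $x$ modulo $\zeta G$ is then the least common multiple of the orders of the elements $[x,y]\in C$. This gives (2).

Now suppose that $\tau A$ has finitely many nonzero primary components. In each bounded component take a cyclic subgroup of greatest order. In each unbounded one take the subgroup given by Lemma 2(ii). Their sum $C$ is c.e., and $\exp C=\exp\tau A$. So (2) follows from Lemma 2(i).

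Next, run through the elements of $G$ in order, accepting an element if it commutes with all those accepted earlier. The accepted elements form a decidable set $M$, maximal among the sets of pairwise commuting elements. Hence $M$ is an abelian subgroup containing $A$. Its subgroup
$$H=\{x\in M:\ x^m\in A\text{ for some }m\ge1\}$$
is $\Sigma^0_2$ and isolated in $M$. By (2), $H/A$ is periodic of exponent dividing $(\exp C)^{n-1}$.

Take $\varphi:P\to H$ from Proposition 1. Then $\varphi^{-1}(C)\le\varphi^{-1}(A)\le P$ is an $n$-frame for $A$. $\square$

### 5.3 Proof of Theorem 3

*Part 1.* A torsion-free group $A\in\mathcal Z_n$ has an $n$-frame by Theorem 2. In this frame $C=0$, so $A'=B$ and $A$ is computable. The converse holds because $\mathcal Z_1\subseteq\mathcal Z_n$.

*Part 2.* Necessity follows from Theorem 1. Let $A$ be a $0'$-computable abelian $p$-group.

Suppose that some $p^kA$ has finite socle. Then $p^kA$ is a finite direct sum of cyclic and quasicyclic groups. So $A$ is the direct sum of a countable bounded group and finitely many quasicyclic groups, and is therefore computable.

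Otherwise, for every $k\ge1$ and every finite $F\le A$, there is an element $a$ of order $p^k$ with $\langle a\rangle\cap F=0$. Let $c_k$ be the element $1/p^k$ in coordinate $2k$ of $(\mathbb Q/\mathbb Z)^{(\omega)}$. Using $0'$, we embed $A$ in this group by steps $k=1,2,\dots$.

Before step $k$, a finite subgroup $F$ has been embedded without using the coordinates $2k,2k+2,\dots$. Choose $a$ as above and send it to $c_k$. Then extend the embedding to the $k$-th element of $A$ as in Subsection 5.1, taking all new coordinates odd.

The image $S$ is a $\Sigma^0_2$ subgroup containing every $c_k$. With $F_s$ from Lemma 3, put $A_s=\langle F_s,c_0,\dots,c_s\rangle$. We may take all $F_s$ inside the $p$-primary component, so that the $A_s$ are finite $p$-groups. Then $\liminf A_s=S$ and (C1) holds. Condition (C2) holds because the $c_k$ generate a group of exponent $p^\infty$. Hence $A\in\mathcal Z_2$.

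*Part 3.* Let $A=\zeta G$, where $G$ is constructive of class at most $n$. The set of orders of elements of a $\Pi^0_1$ subgroup is $\Sigma^0_2$, so $\mathfrak a$ is $\Sigma^0_2$. The Steinitz number $\mathfrak h=\exp\tau G=\prod p^{h_p}$ is c.e., and $\mathfrak a\mid\mathfrak h\mid\mathfrak a^n$ by Lemma 2(i). Then $\mathfrak g=\prod p^{\lceil h_p/n\rceil}$ is c.e. and satisfies $\mathfrak g\mid\mathfrak a\mid\mathfrak g^n$.

Conversely, let $g_0\mid g_1\mid\cdots$ be a computable sequence with least common multiple $\mathfrak g$, and put $c_s=1/g_s\in\mathbb Q/\mathbb Z$. The group $A$ consists of all elements of order dividing $\mathfrak a$, so it is a $\Sigma^0_2$ set. Take $F_s$ for it from Lemma 3.

Let $A_s$ be generated by $c_s$ and by those elements of $F_s$ whose orders divide $g_s^{\,n}$. Since $\mathfrak g\mid\mathfrak a\mid\mathfrak g^n$, we have $\liminf A_s=A$. For $t\le r\le s$,
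$$g_s^{\,n-1}A_t\le\langle1/g_t\rangle\le A_r .$$
So (C1) and (C2) hold, and Proposition 2(b) applies. $\square$

### 5.4 Proof of the Corollary

Let $W$ be a noncomputable c.e. set, and let $p_i$ be the $i$-th prime. For $n\ge2$ put
$$R_n=\bigoplus_{i\in W}\mathbb Z/p_i\mathbb Z\ \oplus\ \bigoplus_{i\notin W}\mathbb Z/p_i^{\,n}\mathbb Z .$$
For $n=2$ this uses Latkin's coding by elements of orders $p$ and $p^2$.

Theorem 3(3), with $\mathfrak g=\prod_ip_i$, gives $R_n\in\mathcal Z_n$. If $R_n$ belonged to $\mathcal Z_{n-1}$, there would be a c.e. $\mathfrak g$ with $\mathfrak g\mid\exp R_n\mid\mathfrak g^{n-1}$. (For $n=2$, take $\mathfrak g=\exp R_2$.) Then $p_i^2\mid\mathfrak g$ would hold exactly for $i\notin W$, which is impossible.

The group $\bigoplus_{i\notin W}\mathbb Z/p_i\mathbb Z$ belongs to $\mathcal Z$ by Theorem 1. It belongs to no $\mathcal Z_n$, since $p_i\mid\mathfrak g$ would hold exactly for $i\notin W$. $\square$

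## 6. A group of class three whose center has no frame

*Proof of Theorem 4.* List effectively all triples $(B_e,C_e,n_e)$ consisting of a program that may define a constructive abelian group, a c.e. set, and an integer $n_e\ge2$. For each $e$ we build a computable chain of finite $p$-groups, where $p=p_e$. We start from the trivial group and proceed in rounds $k=1,2,\dots$, each with two steps.

(a) Add a cyclic direct factor of order $p^{2k}$. Wait until $B_e$ shows an element of order $p^{2k}$.

(b) Extend this factor by its automorphism $x\mapsto(1+p^k)x$, which has order $p^k$. By Lemma 1, the center of the extended factor is cyclic of order $p^k$. Wait until $C_e$ shows an element of order $p^j$ with $j(n_e-1)\ge k$.

If at any moment $C_e$ shows a noncyclic subgroup of order $p^2$, we abandon the rounds and make one final extension. At that moment our group has the form $V\rtimes K$, where $V$ is finite abelian, $K\le\operatorname{Aut}V$ and $[V,K,K]=0$. Let $D$ be cyclic of order $\exp V$. Let $\widehat K$ consist of the automorphisms
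$$(v,d)\mapsto(\kappa v,\ d+\chi(v)),\qquad\kappa\in K,\quad\chi\in\operatorname{Hom}(V,D),$$
of $V\oplus D$. Pass to the group $(V\oplus D)\rtimes\widehat K$, which contains $V\rtimes K$. Apply Lemma 1 to the series
$$V\oplus D\ \ge\ [V,K]\oplus D\ \ge\ D\ \ge\ 0 .$$
It shows that the new group has class at most three and has the cyclic center $D$.

Let $G$ be the restricted direct product, over all $e$, of the unions of these chains. It is computable, periodic and of class at most three. Put $A=\zeta G$. Suppose that $C_e\le A'\le B_e$ is an $n_e$-frame for $A$, and let $A_p$ be the $p$-component of $A$ for $p=p_e$. There are four cases.

- *The final extension was made.* Then $A_p$ is cyclic, but $C_e$ contains a noncyclic subgroup of order $p^2$.
- *We wait forever in step (a) of round $k$.* Then $A$ has an element of order $p^{2k}$, but $B_e$ has none.
- *We wait forever in step (b) of round $k$.* Then $\exp A_p=p^k$, while $B_e$ has an element of order $p^{2k}$. So $p^k$ divides $\exp(B_e/A')$, and hence divides $(\exp C_e)^{n_e-1}$. The wait would therefore have ended.
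- *All rounds are completed.* Then $A_p\cong\bigoplus_{k\ge1}\mathbb Z/p^k\mathbb Z$. The $p$-component of $C_e$ is unbounded and has no noncyclic subgroup of order $p^2$, so it is quasicyclic. Such a group does not embed in $A_p$.

Each case is impossible, so $A$ has no frame. $\square$
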